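# The Limits of Penalty Updates in ADMM with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alternating Direction Method of Multipliers (ADMM) is increasingly applied to nonlinear equality constraints. Wang and Zhao proposed such an extension, neADMM, and argued that a saddle point of the Lagrangian yields global convergence at rate $O(1/t)$. We study what any choice of penalty parameters can achieve under this assumption, with subproblems solved globally.

First, we give a smooth problem with two scalar constraints on which, from an open set of starting points, every penalty sequence fails. Second, we find the growth condition that repairs the method. Suppose the Lagrangian gap is bounded below, up to a constant, by a concave function $\omega$ of the distance of the constraint values from their optimal values. Then penalty rules can make the gap of the best iterate arbitrarily small, in a number of iterations independent of the dimension, if and only if $\int_1^\infty\omega(s)^2s^{-3}\,ds=\infty$. Third, suppose the initial multiplier error is at most $R$ and inner products of the two centered sides of the constraints are at most $\Gamma$. Then the optimal worst-case ergodic gap is exactly $R\sqrt{2\Gamma/t}$, and the order $t^{-1/2}$ is already unavoidable with four scalar constraints.

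## 1 Introduction

ADMM is popular in large-scale optimization because it replaces one coupled problem by several small ones. For two convex blocks and linear constraints, its theory needs only a saddle point and solvable subproblems. Any constant penalty then gives an $O(1/t)$ ergodic rate [6].

Wang and Zhao [15] extended the method to the problem

$$
\text{minimize }\ F(x)=\sum_{j=1}^{n+1}F_j(x_j)\quad\text{subject to }\ f_{2i-1}(x_i)=f_{2i}(x_{i+1}),\quad i=1,\dots,n, \tag{1}
$$

where the $F_j$ and the components of $f_{2i-1}$ are convex, and the components of $f_{2i}$ are concave. They stated that a saddle point gives convergence to a global optimum, with ergodic and nonergodic rates $O(1/t)$. They also recommended increasing the penalty to weaken the conditions for convergence.

Most other work on nonconvex ADMM concerns stationary points. For example, Wang et al. [16] and Themelis and Patrinos [14] treated large penalties, and Magnússon et al. [9] treated diverging penalties. Harwood [5] proved local convergence under second-order conditions, while Li and Pong [8] exhibited a cycle for a fixed penalty. In the convex case, Chen et al. [1] recently proved an $\Omega(t^{-1/2})$ bound for the ergodic KKT residual, although the ergodic Lagrangian gap remains $O(1/t)$ there.

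A cycle or a local trap for one penalty leaves open whether another penalty would escape it. Indeed, as the penalty tends to zero, neADMM formally becomes dual ascent, which is a global method when there is no duality gap. To our knowledge, earlier work does not decide when some penalty rule can exploit a saddle point, or how fast it can do so. Our contributions are as follows.

- **Constructed a smooth problem that defeats every penalty sequence.** It has a saddle point and a unique, nondegenerate solution. From an open set of starting points, the Lagrangian gap stays above $1/10$ forever (Theorem 1).
- **Characterized when a penalty rule can succeed.** For concave growth functions $\omega$, a dimension-free guarantee on the gap of the best iterate exists exactly when $\int_1^\infty\omega(s)^2s^{-3}\,ds=\infty$ (Theorems 2 and 3). Growth of order $s/(\log s)^\alpha$, $\alpha\ge0$, therefore suffices exactly when $\alpha\le1/2$.
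- **Determined the exact ergodic rate.** Under a bound on inner products of constraint values, we find the minimax gap, including its constant (Theorem 4). Its order is $t^{-1/2}$, even with four scalar constraints. The nonergodic residual can stay bounded away from zero for every penalty sequence (Theorem 5).

In each lower bound the instance is fixed before the penalties are chosen. The bounds thus cover adaptive rules, random rules, and rules that know the solution. The instances in Theorems 3–5 use extended-valued objectives and one nonsmooth constraint. Our results show in particular that Theorems 1, 3, 7 and 11 of [15] do not hold as stated.

Section 2 contains the analysis. Section 3 applies it to quadratic constraints, and Section 4 concludes.

## 2 Nonlinear Equality-constrained ADMM

We begin with the algorithm and two lemmas. We then discuss convergence, strategies for the penalty, and rates.

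### 2.1 Algorithms

Each $F_j$ is closed, proper and convex on a finite-dimensional space, and the constraint maps of $x_j$ are finite on its domain. An *instance* consists of Problem (1) and a starting point $(x^0,y^0)$ with $x^0\in\operatorname{dom}F$.

The blocks are updated in the order $x_1,x_{n+1},x_2,\dots,x_n$. In each constraint, one side is therefore updated before the other. Stack the earlier sides into $u(x)$ and the later sides into $v(x)$. After changing signs of multipliers if necessary, the augmented Lagrangian is

$$
L_\rho(x,y)=F(x)+\langle y,u(x)-v(x)\rangle+\tfrac{\rho}{2}\|u(x)-v(x)\|^2 .
$$

Iteration $k\ge1$ chooses $\rho_k>0$ and replaces each block in turn by a global minimizer of $L_{\rho_k}(\cdot,y^{k-1})$ over that block. With $u^k=u(x^k)$ and $v^k=v(x^k)$, it then sets

$$
r^k=u^k-v^k,\qquad y^k=y^{k-1}+\rho_kr^k .
$$

Our upper bounds apply to every run whose subproblems have minimizers. In our lower bounds minimizers always exist, and ties may be broken arbitrarily.

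**Assumption 1 (Saddle point).** There are a feasible $x^*$, with finite value $p^*=F(x^*)$, and a multiplier $y^*$ such that $G(x):=L_0(x,y^*)-p^*\ge0$ on $\operatorname{dom}F$.

We call $G$ the *Lagrangian gap* and write

$$
c=u(x^*)=v(x^*),\qquad \Delta(x)=\max\{\|u(x)-c\|,\|v(x)-c\|\}.
$$

Put $G_k=G(x^k)$ and $\Delta_k=\Delta(x^k)$. Since $G_k=F(x^k)-p^*+\langle y^*,r^k\rangle$, a lower bound on $G_k$ prevents the objective error and the residual from both being small.

**Lemma 1 (One iteration).** *Under Assumption 1,*

$$
2\rho_kG_k+\|y^k-y^*\|^2\le\|y^{k-1}-y^*\|^2+2\rho_k^2\langle u^k-c,\,v^{k-1}-c\rangle, \tag{2}
$$

$$
\Delta_k\le3^{n+1}\big(\|y^{k-1}-y^*\|/\rho_k+\|v^{k-1}-c\|\big). \tag{3}
$$

**Proof:** By subtracting constants from the constraints, assume $c=0$. Put $\rho=\rho_k$ and $\eta=y^{k-1}-y^*$. By separability, $G=\sum_jG^{(j)}(x_j)$ with $G^{(j)}\ge0=G^{(j)}(x_j^*)$.

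Let $w_j$ be the subvector of $(u^k,v^k)$ belonging to block $j$. Let $\bar w_j$ and $\eta_j$ be the subvectors of $(v^{k-1},u^k)$ and $(\eta,-\eta)$ in the same positions. Comparing $x_j^k$ with $x_j^*$ in its subproblem gives

$$
G^{(j)}(x_j^k)+\langle\eta_j,w_j\rangle+\tfrac\rho2\|w_j\|^2\le\rho\langle w_j,\bar w_j\rangle. \tag{4}
$$

Summing over $j$, we obtain

$$
G_k+\langle\eta,r^k\rangle+\tfrac\rho2\|r^k\|^2\le\rho\langle u^k,v^{k-1}\rangle .
$$

Multiplication by $2\rho$ proves (2).

Let $E$ be the bracket in (3), and let $S$ be the sum of $\|w_i\|$ over the blocks updated before $j$. Then $\|\eta_j\|\le\|\eta\|$ and $\|\bar w_j\|\le\|v^{k-1}\|+S$, so (4) gives $\|w_j\|\le2(E+S)$. Each block therefore at most triples $E+S$, which proves (3). □

A *growth function* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $0<\omega(s)\le s$ for $s>0$. It is 1-Lipschitz, and $\omega(s)/s$ is nonincreasing.

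It is convenient to build examples in the space of constraint values, in the spirit of the image functions of [14]. A *model* consists of lower semicontinuous functions $\phi,\psi:\mathbb R^d\to[0,\infty]$ with $\phi(0)=\psi(0)=0$, together with $v^0\in\operatorname{dom}\psi$ and $y^0\in\mathbb R^d$. Its iteration is

$$
\begin{aligned}
u^k&\in\arg\min_u\ \phi(u)+\langle y^{k-1},u\rangle+\tfrac{\rho_k}2\|u-v^{k-1}\|^2,\\
v^k&\in\arg\min_v\ \psi(v)-\langle y^{k-1},v\rangle+\tfrac{\rho_k}2\|u^k-v\|^2,\\
y^k&=y^{k-1}+\rho_k(u^k-v^k).
\end{aligned} \tag{5}
$$

Both minima are attained, by coercivity. When we specify a model, its functions vanish at the origin and equal $+\infty$ at all other unlisted points.

The next lemma shows that one extra constraint embeds any model in Problem (1). It adapts the classical lifting to a paraboloid [3].

**Lemma 2 (Lifting).** *Every model in $\mathbb R^d$ yields an instance with $n=1$ and $d+1$ scalar constraints that satisfies Assumption 1 with $c=0$ and $p^*=0$. For every penalty sequence, its vectors $u^k,v^k,y^k-y^*$ are those of a run of (5), padded with a zero, and*

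$$G_k=F(x^k)=\phi(u^k)+\psi(v^k).$$

*Moreover:*

1. *If $\phi,\psi\ge\omega(\|\cdot\|)$ for a growth function $\omega$, then $G\ge\omega(\Delta)$.*
2. *If $\langle u,v\rangle\le\Gamma$ on $\operatorname{dom}\phi\times\operatorname{dom}\psi$, then $\langle u(x),v(x')\rangle\le\Gamma$ for all $x,x'\in\operatorname{dom}F$.*

**Proof:** On $P=\{(w,s):s\ge\|w\|^2\}$, the function $q(w,s)=\sqrt{s-\|w\|^2}$ is continuous and concave. Let $\Phi(w,s)=\phi(w)$ if $s=\|w\|^2$, and $\Phi=+\infty$ otherwise. Let $F_1$ be the closed convex envelope of $\Phi$, and define $F_2$ from $\psi$ in the same way. Both are nonnegative, with domains in $P$.

We first check that $F_1=\Phi$ on the paraboloid. Fix $w_0$ and put $m_M=\inf_w\{\phi(w)+M\|w-w_0\|^2\}$. The affine function

$$m_M-M\big(s-2\langle w,w_0\rangle+\|w_0\|^2\big)$$

lies below $\Phi$ and equals $m_M$ at $(w_0,\|w_0\|^2)$. Since $\phi$ is nonnegative and lower semicontinuous, $m_M\uparrow\phi(w_0)$ as $M\to\infty$. The same argument applies to $F_2$.

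Define $f_1(w,s)=(w,-q)$ and $f_2(w,s)=(w,q)$. They are componentwise convex and concave, respectively, and have norm $\sqrt s$. With $x^*=0$ and $y^*=(0,-2)$,

$$
G(x)=F_1(x_1)+2q(x_1)+F_2(x_2)+2q(x_2)\ge0 .
$$

Start from $x_1^0=0$, $x_2^0=(v^0,\|v^0\|^2)$ and the multiplier $(y^0,-2)$.

If $x_2=(v,\|v\|^2)$ and the multiplier is $(y,-2)$, the first subproblem minimizes

$$
\big[F_1(w,s)+\langle y-\rho v,w\rangle+\tfrac\rho2s\big]+2q(w,s).
$$

The infimum of the bracket is unchanged when $F_1$ is replaced by $\Phi$, and it is attained on the paraboloid. Hence the minimizers are exactly the points $(w,\|w\|^2)$ with $w$ solving the first line of (5). The second subproblem is treated identically. The last residual coordinate is then zero, so the last multiplier remains $-2$. The correspondence follows by induction.

For Part 1, let $W$ be a finitely supported random vector with $\mathbb EW=w$ and $\mathbb E\|W\|^2=s$. Then $\mathbb E\|W-w\|\le q$ and $\sqrt s\le\|w\|+q$. Therefore

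$$
\mathbb E\phi(W)\ge\omega(\|w\|)-q\ge\omega(\sqrt s)-2q .
$$

The right side is continuous on $P$, so it also bounds $F_1$ from below. The same holds for $F_2$, and $G\ge\omega(\Delta)$ follows.

For Part 2, the $w$-components of $\operatorname{dom}F_1$ and $\operatorname{dom}F_2$ lie in the closed convex hulls of $\operatorname{dom}\phi$ and $\operatorname{dom}\psi$. The last coordinates contribute a nonpositive term to the inner product. □

### 2.2 Convergence Analysis

Our first example is smooth and does not use the lifting. With a large penalty the solution is too far away to be selected. With a small penalty a point in the opposite direction is preferred.

**Theorem 1 (Failure of every penalty sequence).** *There is a problem (1) with $n=1$, two scalar constraints and finite-valued $C^\infty$ data with the following properties.*

1. *Assumption 1 holds and the solution is unique. The constraint gradients are linearly independent everywhere, and the second-order sufficient condition holds at the solution.*
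2. *From a nonempty open set of starting points, every positive sequence $(\rho_k)$ gives bounded multipliers and $G_k>1/10$ for all $k\ge1$.*

**Proof:** Let $B$ be the closed disc of radius $1/2$ around $(1,1)$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near $(1,1)$ and vanishes outside $B$. For $a,\zeta>0$ put

$$
h(a,\zeta)=(1-\chi)\frac a\zeta+\chi\Big((a-1)^2+(\zeta-1)^2-\frac1{10}\Big).
$$

Then $h\ge-1/10$, with equality only at $(1,1)$. With blocks $\xi\in\mathbb R^2$ and $z\in\mathbb R$, consider

$$
\text{minimize }\ \big[h(e^{\xi_1},e^{\xi_2})+M(e^{\xi_1}+e^{\xi_2})\big]-Mz\quad\text{subject to }\ (e^{\xi_1},e^{\xi_2})=(1,z).
$$

Outside a compact set, $h(e^{\xi_1},e^{\xi_2})=e^{\xi_1-\xi_2}$ has a positive semidefinite Hessian. The bracket is therefore convex for large $M$.

With $y^*=(-M,-M)$ we have $L_0(\cdot,y^*)=h+M$. Thus Assumption 1 holds with $G=h+1/10$, and the unique solution is $(\xi,z)=(0,0,1)$. The constraint Jacobian in $\xi$ is invertible. At the solution, the Hessian of $L_0$ is $\operatorname{diag}(2,2,0)$ and the tangent space is spanned by $(0,1,1)$. This proves Part 1.

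Write $y-y^*=(-\beta,\gamma)$. We show that the set

$$
\mathcal S=\{z\ge20,\ \ \gamma\ge0,\ \ \beta\ge1/z+\gamma z\},
$$

which has nonempty interior, is invariant for every $\rho>0$. In the variables $(a,\zeta)=(e^{\xi_1},e^{\xi_2})$, the first subproblem minimizes

$$
Q(a,\zeta)=h(a,\zeta)-\beta(a-1)+\gamma\zeta+\tfrac\rho2\big((a-1)^2+(\zeta-z)^2\big).
$$

We have $Q(1,z)\le\beta$. On the other hand, $Q$ is coercive, $\liminf Q\ge\beta+\rho/2$ as $a\to0$, and $Q\to\infty$ as $\zeta\to0$ with $a$ bounded away from zero. So a minimizer exists in the open quadrant.

Next,

$$
\min_BQ\ge-\frac1{10}-\frac\beta2+\frac\rho2\Big(z-\frac32\Big)^2,
$$

$$
Q\Big(1+\frac z2,\frac{3z}2\Big)=\frac13+\frac2{3z}-\frac{\beta z}2+\frac{3\gamma z}2+\frac{\rho z^2}4 .
$$

Since $(z-3/2)^2\ge z^2/2$, the first quantity exceeds the second by at least

$$
\frac{\beta(z-1)}2-\frac{3\gamma z}2-\frac{13}{30}-\frac2{3z}\ \ge\ \frac1{15}-\frac7{6z}\ >\ 0 .
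$$

Every minimizer $(a,\zeta)$ therefore lies outside $B$, where $h=a/\zeta$ and $G>1/10$. It satisfies

$$
\beta-\rho(a-1)=1/\zeta,\qquad \gamma+\rho(\zeta-z)=a/\zeta^2 .
$$

The remaining updates give

$$
z^+=\zeta+\frac\gamma\rho=z+\frac a{\rho\zeta^2}>z,\qquad\gamma^+=0,\qquad\beta^+=\frac1\zeta\ge\frac1{z^+}.
$$

So $\mathcal S$ is invariant. For $k\ge2$ we have $\zeta_k=z_k$, and hence $\|y^k-y^*\|\le1/20$. □

For example, take $\rho_k=2^k$. Then $a_k-1=(\beta_{k-1}-\beta_k)/\rho_k\to0$, and the increments of $z_k$ are summable. The iterates converge, with bounded multipliers, to a feasible point that is not optimal.

### 2.3 Strategies for Updating $\rho$

The example above exploits distant points with a small gap. We now ask how fast the gap must grow to exclude such behavior.

For a growth function $\omega$ and $R\ge1$, let $\mathcal P_n(\omega,R)$ contain the instances with $n+1$ blocks, of any dimension, that satisfy Assumption 1 and

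$$
\|y^0-y^*\|\le R,\qquad\|v^0-c\|\le R,\qquad G\ge\omega(\Delta)-R\ \text{ on }\operatorname{dom}F .
$$

Because of the additive constant, the last condition restricts only growth at large distances. The decisive condition is

$$
\int_1^\infty\frac{\omega(s)^2}{s^3}\,ds=\infty. \tag{6}
$$

Under (6), $\omega$ is unbounded and hence invertible. Given $\varepsilon>0$, put

$$
\theta=\frac{\varepsilon}{\varepsilon+3R},\qquad\kappa=2\cdot3^{n+1}R,\qquad K=\frac{2\kappa}\theta,
$$

and use the rule

$$
\rho_k=g(b_{k-1}),\qquad g(b)=\frac{\kappa}{\omega^{-1}(Kb)},\qquad b_k=R+\|v^k-v^0\|. \tag{7}
$$

The rule lowers the penalty when the iterates move away from their starting point. It is reminiscent of normalized subgradient steps [13].

**Theorem 2 (Sufficiency).** *Suppose (6) holds. There is $T=T(\omega,n,R,\varepsilon)$ such that rule (7) gives $\min_{1\le k\le T}G_k\le\varepsilon$ on every instance in $\mathcal P_n(\omega,R)$.*

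*If $\omega(s)=\mu s$, the rule is $\rho_k=\theta\mu/(2b_{k-1})$, and any integer $T>2R^2/(\theta\mu)^2$ suffices for all $n$.*

**Proof:** Suppose $G_1,\dots,G_t>\varepsilon$. We bound $t$. For $1\le k\le t$ we have $b_k\le2R+\Delta_k$, so

$$
\max\{\omega(\Delta_k),\omega(b_k)\}\le G_k+3R\le G_k/\theta. \tag{8}
$$

Also $\|v^k-c\|\le b_k$ for all $k\ge0$.

Assume inductively that $\|y^{k-1}-y^*\|\le R$. Since $\omega^{-1}(s)\ge s$, we have $\rho_kb_{k-1}\le\kappa/K\le R$. Inequality (3) then gives

$$\Delta_k\le\kappa/\rho_k=\omega^{-1}(Kb_{k-1}).$$

Since $\omega(s)/s$ is nonincreasing,

$$
\omega(\Delta_k)\ge\Delta_k\,\frac{Kb_{k-1}}{\kappa/\rho_k}=\frac2\theta\,\rho_k\Delta_kb_{k-1}.
$$

Together with (8), this yields $2\rho_k\langle u^k-c,v^{k-1}-c\rangle\le G_k$. By (2),

$$
\rho_kG_k+\|y^k-y^*\|^2\le\|y^{k-1}-y^*\|^2,
$$

which completes the induction. Summing and using (8) again, we obtain

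$$
\sum_{k=1}^tg(b_{k-1})\,\omega(b_k)\le R^2/\theta. \tag{9}
$$

We next show that (9) keeps $b_k$ bounded. Define

$$J(b)=\int_R^b\frac{g(s)\,\omega(s)}{s}\,ds .$$

The function $sg(s)$ is nonincreasing, because it equals $(\kappa/K)\,\omega(m)/m$ at $m=\omega^{-1}(Ks)$. For $R\le b<b'$ it follows that

$$
J(b')-J(b)\le\omega(b')\,b\,g(b)\int_b^\infty\frac{ds}{s^2}=g(b)\,\omega(b').
$$

The resulting bound on $J(b')-J(b)$ is trivial if $b'\le b$. Since $b_0=R$, inequality (9) gives $J(b_k)\le R^2/\theta$ for all $k\le t$.

Substitute $s=\omega(m)/K$ in $J$, and let $m_0=\omega^{-1}(KR)$. Since $s\le m$, we have $\omega(s)/s\ge\omega(m)/m$. Integration by parts then gives

$$
J(\infty)\ge\frac\kappa K\int_{m_0}^\infty\frac{\omega(m)\,\omega'(m)}{m^2}\,dm\ge\frac\kappa K\Big(\int_{m_0}^\infty\frac{\omega(m)^2}{m^3}\,dm-\frac12\Big)=\infty .
$$

So there is $\bar b$ with $J(\bar b)=R^2/\theta$, and $b_k\le\bar b$ for $k\le t$. Each term of (9) is at least $g(\bar b)\omega(R)$. Hence $t\le R^2/(\theta g(\bar b)\omega(R))$.

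If $\omega(s)=\mu s$, the left side of (9) equals $\frac{\theta\mu^2}2\sum_kb_k/b_{k-1}$. These ratios have product $b_t/b_0\ge1$, so their sum is at least $t$. Thus $t\le2R^2/(\theta\mu)^2$. □

For the converse, we place a trap at every distance $2^j$ from the solution. A penalty small enough to leave one trap sends the iterates to a more distant one. Passing from trap $j$ to trap $j+1$ uses up a multiplier displacement of order $\omega(2^j)/2^j$. If these displacements are orthogonal, they need only be square summable.

**Theorem 3 (Necessity).** *Let $\omega$ be a growth function.*

1. *If (6) fails, there is $R$ such that, for every $t$, some instance in $\mathcal P_1(\omega,R)$ has $G_k=F(x^k)-p^*\ge2\omega(1)$ for $1\le k\le t$ and every penalty sequence.*
2. *If moreover $\int_1^\infty\omega(s)s^{-2}\,ds<\infty$, then for some $R$ a single instance with three scalar constraints has this property for all $k\ge1$.*

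*These instances even satisfy $G\ge\omega(\Delta)$.*

**Proof:** By Lemma 2 it suffices to construct models. Put $\omega_j=\omega(2^j)$ and $\lambda_j=\omega_j/2^j$. Then $\omega_j\le\omega_{j+1}\le2\omega_j$, and $\lambda_j$ is nonincreasing. The hypotheses of Parts 1 and 2 are equivalent to $\sum\lambda_j^2<\infty$ and $\sum\lambda_j<\infty$, respectively.

*Part 1.* Take orthonormal vectors $e,a_0,\dots,a_t,a'_0,\dots,a'_t$. For $0\le j\le t$ and $\sigma\ge0$ define

$$
\phi(2^je+\sigma a_j)=\psi(2^je-\sigma a_j')=\omega_j+\lambda_j\sigma .
$$

We say that these points have *level* $j$. Since $\omega(2^j+\sigma)\le\lambda_j(2^j+\sigma)$, both functions dominate $\omega(\|\cdot\|)$.

Say that the model is in *state* $i$ if $v$ has level $i$ and

$$
y=-\sum_{j=0}^t\lambda_j(a_j+a_j')-\sum_{j=i+1}^t\lambda_{j-1}(11a_j+10a_j').
$$

Start in state $0$ with $v^0=e$. Then $\|y^0\|^2\le267\sum_{j\ge0}\lambda_j^2$, so $R$ can be chosen independently of $t$. It remains to show that one iteration takes any state $i<t$ to state $i$ or $i+1$, with $u$ and $v$ at the same level.

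In either subproblem, let $H$ be the $e$-coordinate of the other block. Put $N=11$ for the first subproblem and $N=10$ for the second. On level $j$, the unique minimizing $\sigma$ is $N\lambda_{j-1}/\rho$ if $j>i$, and $0$ otherwise. Up to a common constant, the origin has value $\rho H^2/2$, and level $j$ has minimum value

$$
V_N(j)=\omega_j+\frac\rho2(2^j-H)^2-\mathbf 1_{\{j>i\}}\frac{N^2\lambda_{j-1}^2}{2\rho}.
$$

If $H\le2^{i+1}$, every level above $i+1$ is strictly worse than level $i+1$.

Put $\tau=\rho4^i/\omega_i$. When $H=2^i$, the origin and the levels below $i$ have value at least $\omega_i\tau/8$, whereas

$$
V_N(i)=\omega_i,\qquad V_N(i+1)\le\omega_i\Big(2+\frac\tau2-\frac{N^2}{2\tau}\Big). \tag{10}
$$

If $\tau>8$, level $i$ beats all those lower options. If $\tau\le8$ and $N\ge10$, then $V_N(i+1)<0$, so level $i+1$ beats them. Thus $u$ has level $i$ or $i+1$.

Suppose $u$ has level $i$. In the second subproblem $H=2^i$, so the lower options are excluded again. Moreover,

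$$V_{10}(i+1)>V_{11}(i+1)\ge V_{11}(i)=V_{10}(i).$$

Hence $u=v=2^ie$, and the state remains $i$.

Suppose $u$ has level $i+1$. Now $H=2^{i+1}$, so the origin and the levels $j\le i$ have value at least $\omega_i\tau/2$. Level $i+1$ has value at most $\omega_i(2-50/\tau)$, which is smaller because $\tau/2+50/\tau\ge10$. Hence $v$ has level $i+1$, and

$$\rho(u-v)=\lambda_i(11a_{i+1}+10a'_{i+1}).$$

The new state is $i+1$.

*Part 2.* Take orthonormal $e,a\in\mathbb R^2$ and put $\beta_j=17\sum_{l\ge j}\lambda_l$. For all $j\ge0$ and $\sigma\ge0$ define

$$
\phi(2^je+\sigma a)=\omega_j+\beta_j\sigma,\qquad\psi(2^je)=\omega_j .
$$

Both functions are lower semicontinuous and dominate $\omega(\|\cdot\|)$. State $i$ now means $v=2^ie$ and $y=-\beta_ia$. Start in state $0$.

From state $i$, the first subproblem is minimized on level $j$ by $\sigma=(\beta_i-\beta_j)_+/\rho$, with value

$$
V(j)=\omega_j+\frac\rho2(2^j-2^i)^2-\frac{(\beta_i-\beta_j)_+^2}{2\rho}.
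$$

The comparison following (10), with $N=17$, shows that $u$ has some level $j\ge i$. The inequality $V(j)\le V(j+1)$ implies

$$
\frac{(17\lambda_j)^2}{2\rho}\le\omega_j+2\rho4^j .
$$

With $\tau=\rho4^j/\omega_j$, this reads $289/(2\tau)\le1+2\tau$, which forces $\tau>8$.

In the second subproblem, level $j$ has value $\omega_j$, up to a common constant. The lower options have value at least $\omega_j\tau/8>\omega_j$, and higher levels are also worse. So $v=2^je$, the new multiplier is $-\beta_ja$, and the model is in state $j$. □

**Corollary 1 (Integral test).** *A growth function $\omega$ satisfies (6) if and only if, for all $n$, $R\ge1$ and $\varepsilon>0$, some penalty rule reaches $G_k\le\varepsilon$ within a uniformly bounded number of iterations on $\mathcal P_n(\omega,R)$.*

**Proof:** Combine Theorem 2 with Part 1 of Theorem 3. □

A small gap alone need not imply near feasibility. It does on the subclass where $G\ge\omega(\Delta)$. There, under (6), $G_k\le\varepsilon$ gives $\|r^k\|\le2\omega^{-1}(\varepsilon)$. The instances of Theorem 3 belong to this subclass, so on it the same test decides whether the gap and the residual can be made small together.

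### 2.4 Analysis on Convergence Rate

We now bound the last term of (2) directly. For $R,\Gamma>0$, let $\mathcal Q(R,\Gamma)$ contain the instances, of any length and dimension, that satisfy Assumption 1, $\|y^0-y^*\|\le R$, and

$$
\langle u(x)-c,\,v(x')-c\rangle\le\Gamma\qquad\text{for all }x,x'\in\operatorname{dom}F .
$$

The last condition holds, for example, if $\Delta\le\sqrt\Gamma$ on $\operatorname{dom}F$.

#### 2.4.1 In an Ergodic Sense

The upper bound below follows the averaging argument for dual subgradient methods [10]. See [2] for a related conditional gradient approach to separable nonconvex problems. The lower bound uses the familiar device of exposing one coordinate per step [7, 11]. To make it work for all penalties, we arrange that the quadratic term takes the same value at every candidate point.

**Theorem 4 (Exact ergodic rate).** *Let $t\ge1$.*

1. *On $\mathcal Q(R,\Gamma)$, the constant penalty $\rho=R/\sqrt{2\Gamma t}$ gives*
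$$
\frac1t\sum_{k=1}^tG_k\le R\sqrt{\frac{2\Gamma}t},\qquad\Big\|\frac1t\sum_{k=1}^tr^k\Big\|\le(2+\sqrt2)\sqrt{\frac\Gamma t}.
$$
2. *For every $0<\delta<R\sqrt{2\Gamma/t}$, some instance in $\mathcal Q(R,\Gamma)$ with $n=1$ has $G_k=F(x^k)-p^*=\delta$ for $1\le k\le t$ and every penalty sequence. Every convex combination $\bar x$ of $x^1,\dots,x^t$ also has $F(\bar x)-p^*\ge\delta$.*

**Proof:** Summing (2) gives

$$
2\rho\sum_{k=1}^tG_k+\|y^t-y^*\|^2\le R^2+2\rho^2\Gamma t=2R^2 .
$$

Part 1 follows, since $G_k\ge0$ and $\rho\sum_kr^k=y^t-y^0$.

For Part 2, put $D=\sqrt\Gamma$ and $m=R/\sqrt{2t}$, so that $\delta/2<mD$. With orthonormal $e,a_j,a_j'$ for $1\le j\le t$, define

$$
\phi(D(e+a_j))=\psi(D(e-a_j'))=\delta/2 .
$$

Start from $v^0=D(e-a_1')$ and $y^0=-m\sum_j(a_j+a_j')$. By Lemma 2, the lifted instance lies in $\mathcal Q(R,\Gamma)$.

A nonzero point of either domain is at distance $\sqrt2D$ from every point of the other domain, including the origin. As long as the other block is nonzero, the quadratic term therefore has no effect on a subproblem.

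Suppose the first $k-1<t$ iterations selected only nonzero points. Each of them changed $y$ in one $a$-coordinate and one $a'$-coordinate, and left its $e$-coordinate at zero. Some $a$-coordinate thus still equals $-m$. The corresponding point has value $\delta/2-mD<0$ relative to the origin, so $u^k\ne0$. An unchanged $a'$-coordinate likewise gives $v^k\ne0$. Hence $G_k=\delta$.

Finally, the linear function $\delta\langle w,e\rangle/(2D)$ lies below $\phi$ and $\psi$, and hence below both lifted objectives. This gives the bound for $\bar x$. □

#### 2.4.2 In a Nonergodic Sense

The next theorem shows that the order $t^{-1/2}$ is not an effect of high dimension, and that the individual residuals need not converge. Its geometry is a narrow valley in the dual space, a classical source of slow subgradient convergence [4].

**Theorem 5 (Four scalar constraints).** *There are instances in $\mathcal Q(1,16)$ with $n=1$, compact domains and four scalar constraints as follows.*

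1. *For each $t$, one instance has $G_k=F(x^k)-p^*=1/(20\sqrt t)$ for $1\le k\le t$ and every penalty sequence.*
2. *One instance has $\|r^k\|\ge1$ for all $k\ge1$ and every penalty sequence.*

**Proof:** Let $0<\alpha\le1/10$ and $\delta\ge0$. In $\mathbb R^3$, set $\phi=\delta$ at the *inner* points $(\pm1,2\alpha,4)$ and the *outer* points $(\pm3,-\alpha,4)$. Set $\psi=0$ at $v^0=(0,0,4)$, and take $y^0=(0,1,0)$. The lifted instance lies in $\mathcal Q(1,16)$, and its domains are polytopes.

Define $W(y)=y_2-2\alpha|y_1|$. Suppose that

$$v=v^0,\qquad y_3=0,\qquad W>0,\qquad \alpha W\ge\delta .$$

We claim that the next iteration selects $u\ne0$, preserves $v=v^0$ and $y_3=0$, and gives

$$
W^+\ge(1-6\alpha^2)W. \tag{11}
$$

Put $m=|y_1|$. In the first subproblem, the values at the origin, the better inner point and the better outer point are, respectively,

$$
8\rho,\qquad\delta-m+2\alpha y_2+\tfrac\rho2(1+4\alpha^2),\qquad\delta-3m-\alpha y_2+\tfrac\rho2(9+\alpha^2).
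$$

Since $\alpha y_2\ge\delta$, the third value is below the first. So $u\ne0$. The second subproblem then returns $v^0$, and $y_3$ remains zero.

An inner point raises $y_2$ by $2\alpha\rho$ and $|y_1|$ by at most $\rho$. In that case $W^+\ge W$.

If an outer point is selected, then $|y_1^+|=|m-3\rho|$, and

$$
W^+-W=\alpha\min\{5\rho,\ 4m-7\rho\}.
$$

Comparing the outer and inner values gives

$$
(4-\tfrac32\alpha^2)\rho\le2m+3\alpha y_2=(2+6\alpha^2)m+3\alpha W .
$$

Multiplying by $1.9$ and using $\alpha\le1/10$, we obtain $7\rho\le4m+6\alpha W$. This proves (11).

For Part 1, take $\alpha=1/(10\sqrt t)$ and $\delta=\alpha/2$. By induction, $W(y^k)\ge1-6\alpha^2k>1/2$ for $k\le t$, and so $G_k=\delta$.

For Part 2, take $\alpha=1/10$ and $\delta=0$. Then $W$ stays positive forever, and the first coordinate of every residual has absolute value at least $1$. □

### 2.5 Relationship to Classic Optimization Algorithms

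The augmented Lagrangian method minimizes $L_\rho$ over all blocks jointly; see [12] for its nonconvex duality theory. Comparing a joint minimizer with $x^*$ gives (2) without its last term. Under Assumption 1, that method therefore has ergodic gap at most $\|y^0-y^*\|^2/(2\rho t)$ whenever its subproblems are solvable.

For linear constraints, each ADMM subproblem is strongly convex in the constraint values. This adds $\frac\rho2\|w_j\|^2$ to the left side of (4), and the resulting inequality telescopes to the $O(1/t)$ ergodic rate of [6]. The loss in Theorem 4 thus arises only when splitting and nonlinearity occur together.

## 3 Applications

Spherical and orthogonality constraints, the main applications in [15], are quadratic. Theorem 2 applies to them whether or not their components are convex, since neither its proof nor Lemma 1 uses convexity of the problem data.

**Corollary 2 (Quadratic constraints).** *Suppose the constraint maps are polynomials of degree at most two, and Assumption 1 holds with $G(x)\ge m\|x-x^*\|^2$ for some $m>0$. For every starting point there are $\mu,R>0$ such that, for $0<\varepsilon\le1$, the rule*

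$$
\rho_k=\frac{\mu\varepsilon}{2(\varepsilon+3R)\,(R+\|v^{k-1}-v^0\|)}
$$

*produces an iterate with $m\|x^k-x^*\|^2\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations, provided the subproblems are solvable.*

**Proof:** There is $C>0$ with $\Delta(x)\le C(1+\|x-x^*\|^2)$. Hence $G\ge\mu\Delta-m$ for $\mu=\min\{1,m/C\}$. Apply Theorem 2 with $\omega(s)=\mu s$ and $R=\max\{1,m,\|y^0-y^*\|,\|v^0-c\|\}$. □

For a quadratic objective, the hypothesis says that the Hessian of the Lagrangian is positive definite at some KKT point. It guarantees linear growth of the gap in the constraint values. By Part 2 of Theorem 3, no growth exponent below one would suffice for general problems (1), even with three scalar constraints.

## 4 Conclusions

A saddle point does not make neADMM globally convergent, however the penalties are chosen. Among concave growth conditions on the Lagrangian gap, the integral test (6) identifies exactly those under which a penalty rule has a dimension-free guarantee for its best iterate. On $\mathcal Q(R,\Gamma)$, the optimal worst-case ergodic gap is $R\sqrt{2\Gamma/t}$, and a penalty of order $t^{-1/2}$ attains it.

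We have not determined the growth threshold in a fixed dimension. There, the case in which $\int_1^\infty\omega(s)s^{-2}\,ds$ diverges while $\int_1^\infty\omega(s)^2s^{-3}\,ds$ converges remains open.
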